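# Escape Rates of Nonexpansive Mappings and Monotone Vector Fields on Manifolds without Conjugate Points

Claude

*Autonomous unpublished manuscript*

**Abstract** The asymptotic theory of nonexpansive mappings and monotone vector fields is known on Hadamard manifolds, where it rests on the convexity of the distance. We establish its basic theorems on every complete, simply connected Riemannian manifold without conjugate points. For each nonexpansive self-mapping, the minimal displacement equals the escape rate, the nonempty open sublevel sets of the displacement are acyclic modulo every prime, and a single metric functional decreases at least at the escape rate along all orbits. An everywhere defined maximal monotone vector field has a singularity if and only if it has a bounded trajectory. Under a growth condition satisfied by bounded fields and by Lipschitz continuous fields, the infimum of its norm equals the escape rate of its flow. The proofs use Smith theory in place of convexity. The results on mappings hold in every proper, uniquely geodesic metric space of finite dimension, and so apply to holomorphic self-mappings of Teichmüller spaces of finite type.

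**Keywords** Conjugate point · Monotone vector field · Nonexpansive mapping · Minimal displacement · Singularity · Horofunction · Smith theory

## 1 Introduction

Two numbers measure how far a nonexpansive mapping $T$ of a metric space $X$ is from having a fixed point. They are the *minimal displacement* and the *escape rate*,

$$
\mu(T):=\inf_{x\in X}d(x,Tx),\qquad \rho(T):=\lim_{k\to\infty}\frac{d(x,T^kx)}{k}.
$$

The limit exists by subadditivity, does not depend on $x$, and never exceeds $\mu(T)$. By theorems of Pazy [1] and of Kohlberg and Neyman [2],

$$
\mu(T)=\rho(T) \tag{1}
$$

on convex subsets of Hilbert and normed spaces. Likewise, the semigroup generated by an $m$-accretive operator escapes at a rate equal to the distance from the origin to the range of the operator [3]. Thus the behaviour of one orbit decides whether a problem has approximate solutions.

Monotone vector fields carry this subject to Riemannian manifolds [4, 5]. Wang, López, Martín-Márquez and Li [6] proved that on a Hadamard manifold they coincide with the accretive ones, so that their resolvents are nonexpansive. Two properties of Hadamard manifolds enter that proof: the exponential maps are diffeomorphisms, and the distance is convex. The first property alone makes the flow of a monotone field nonexpansive, and it characterizes the complete, simply connected manifolds *without conjugate points*. The second is equivalent to nonpositive curvature. This raises the question of how much of the theory survives on the first property alone.

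The known proofs of (1) perturb $T$ by a contraction towards a point. This was done in hyperbolic metric spaces by Reich and Shafrir [7], and most generally by Gaubert and Vigeral [8]. The latter assume that there are a centre $o$ and geodesics $\gamma_x$ from $o$ to $x$ with

$$
d(\gamma_x(s),\gamma_y(s))\le s\,d(x,y)\qquad\text{for all }x,y\in X,\ s\in[0,1]. \tag{2}
$$

They also obtain a limit $h$ of normalized distance functions such that

$$
h(Tx)\le h(x)-\rho(T)\qquad\text{for every }x\in X. \tag{3}
$$

Related results, again under convexity assumptions, appear in [9, 10]. In an arbitrary metric space, Karlsson [11] obtains a functional that decreases along one orbit, but (1) can fail. For deck transformations of a *compact* manifold without conjugate points, (1) is classical, because the infimum is attained on an axis; see [12, 13].

The absence of conjugate points does not supply (2). Such manifolds may have regions of positive curvature [14]. Moreover, Lam [15] and Amar [16] have recently found compact simple manifolds without strictly convex foliations. By [17], these embed in closed manifolds with Anosov geodesic flow, whose universal covers have no conjugate points. On those covers (2) fails for every $o$, since it would make $d^2(o,\cdot)$ strongly convex.

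We prove that (1) and (3) nevertheless hold for every nonexpansive mapping of every complete, simply connected manifold without conjugate points. No curvature bound or compactness is assumed, and the infimum need not be attained. We also show that the sets $\{x:d(x,Tx)<c\}$, $c>\rho(T)$, have the homology of a point modulo every prime. Only two features of the space are used: it has finite dimension, and its minimizing geodesics can be chosen continuously. Neither can be omitted. For an everywhere defined maximal monotone field $A$, we deduce the analogue of (3) for its flow. Under a growth condition, we also identify the escape rate with the infimum of the norm of $A$.

The main observation is that a sublevel set of the displacement of $T^p$ is homotopy equivalent to a space of cyclic pseudo-orbits of length $p$. The cyclic group acts on this space, and its fixed set is a sublevel set of the displacement of $T$. Comparing $T$ with $T^p$ through such an action is familiar from the mod $p$ theorem for the fixed point index [18] and from Floer theory [19]. A second device, changing a long cycle one piece at a time, comes from the theory of closed geodesics [20].

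Section 2 fixes the setting and records two topological lemmas. Section 3 treats nonexpansive mappings, and Sect. 4 monotone vector fields. The existence of singularities is studied in Sect. 5. Section 6 gives applications to fundamental groups and Teichmüller spaces, and two examples concerning the hypotheses.

## 2 Preliminaries

Throughout, $n\ge1$, and $M$ denotes a complete, simply connected, $n$-dimensional Riemannian manifold without conjugate points. Then $(x,v)\mapsto(x,\exp_xv)$ is a diffeomorphism from $TM$ onto $M\times M$. Any two points are joined by exactly one geodesic, this geodesic is minimizing, and $d^2$ is smooth.

**Definition 2.1** A separable metric space $X$ belongs to the class $\mathcal G_n$ iff its covering dimension is at most $n$ and there is a continuous mapping $\sigma:X\times X\times[0,1]\to X$ such that

$$
\sigma(x,y,0)=x,\quad \sigma(x,y,1)=y,\quad d(\sigma(x,y,s),\sigma(x,y,t))=|s-t|\,d(x,y).
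$$

No inequality between different geodesics is required. Clearly $M\in\mathcal G_n$. More generally, $\mathcal G_n$ contains every proper, uniquely geodesic space of dimension at most $n$ [21, I.3.13]. A space in $\mathcal G_n$ is contractible, and so are its open balls.

Fix $o\in X$ and put $h_z:=d(\cdot,z)-d(o,z)$.

**Definition 2.2** A *metric functional* is an element of the closure of $\{h_z:z\in X\}$ for pointwise convergence. When $X$ is proper, a metric functional not of the form $h_z$ is called a *horofunction*.

Metric functionals are 1-Lipschitz and form a compact set.

Once a prime $p$ is fixed, $H_j$ and $H^j$ denote singular homology and cohomology with coefficients in $\mathbb F_p$. A nonempty space is *acyclic modulo $p$* iff its reduced homology vanishes; in particular, it is then path connected. On locally contractible metric spaces, singular and sheaf cohomology agree [22, Chap. III]. Hence the homology of such a space vanishes above its covering dimension.

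Let $G$ be a group of order $p$ with generator $g$. In $\mathbb F_p[G]$ put

$$
\tau:=1-g,\qquad \nu:=1+g+\dots+g^{p-1}.
$$

The kernel of multiplication by either element is the image of multiplication by the other. The next two lemmas are standard consequences of this fact (cf. [22, II.19]); we include the arguments. In both, $\Omega$ is a locally contractible, separable metric space of dimension at most $N<\infty$ on which $G$ acts. The orbit space $\Omega/G$ also has dimension at most $N$.

**Lemma 2.3** *Suppose that the fixed set $F$ is locally contractible, that $m\ge0$, and that $H_j(\Omega)=0$ for all $j>m$. Then $H_m(F)\to H_m(\Omega)$ is injective.*

*Proof* Let $\mathcal A$ be the direct image on $Y:=\Omega/G$ of the constant sheaf $\mathbb F_p$. Its stalk is $\mathbb F_p[G]$ at a free orbit and $\mathbb F_p$ at a fixed point. For $\{\theta,\bar\theta\}=\{\tau,\nu\}$, inspection of stalks gives the Smith sequence

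$$
0\to\theta\mathcal A\to\mathcal A\to\bar\theta\mathcal A\oplus\mathcal A_F\to0,
$$

where $\mathcal A_F$ is the restriction to $F$, extended by zero. Thus

$$
H^j(\Omega)\to H^j(Y;\bar\theta\mathcal A)\oplus H^j(F)\to H^{j+1}(Y;\theta\mathcal A)
$$

is exact. The groups $H^j(Y;\theta\mathcal A)$ vanish for $j>N$. By descending induction they vanish for all $j>m$ and both choices of $\theta$. Taking $j=m$, we find that the restriction $H^m(\Omega)\to H^m(F)$ is onto. The assertion follows by duality. □

Write $\theta_j:=\tau$ for odd $j$ and $\theta_j:=\nu$ for even $j$.

**Lemma 2.4** *Suppose that there are singular chains $w_0,\dots,w_{N+2}$ in $\Omega$ such that $w_0$ is a point and*

$$
\partial w_j=\theta_jw_{j-1}\qquad\text{for }j\ge1. \tag{4}
$$

*Then $G$ has a fixed point in $\Omega$.*

*Proof* Otherwise the action is free, since $p$ is prime. The singular complex $S(\Omega)$ then consists of free $\mathbb F_p[G]$-modules, and its complex of coinvariants is $S(\Omega/G)$.

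Let $W$ be the standard free resolution of $\mathbb F_p$, with generators $e_j$ and $\partial e_j=\theta_je_{j-1}$. The assignment $e_j\mapsto w_j$ is an equivariant chain map in degrees at most $N+2$. There is also an equivariant, augmentation-preserving chain map $S(\Omega)\to W$. The composite is equivariantly chain homotopic to the inclusion of the truncated resolution in $W$. Passing to coinvariants, the identity of $H_{N+1}(G;\mathbb F_p)=\mathbb F_p$ factors through $H_{N+1}(\Omega/G)=0$, which is impossible. □

If $w_0,\dots,w_{j-1}$ satisfy (4), then $\theta_jw_{j-1}$ is a reduced cycle. So the sequence can be continued whenever that cycle bounds.

## 3 Nonexpansive Mappings

In this section $X\in\mathcal G_n$, the mapping $T:X\to X$ is nonexpansive, and $\delta_T(x):=d(x,Tx)$. For a prime $p$ and $\mathbf x=(x_1,\dots,x_p)\in X^p$, define

$$
E(\mathbf x):=\sum_{i=1}^p d(Tx_i,x_{i+1}),\qquad x_{p+1}:=x_1,
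$$

and

$$
\Omega(T,c):=\{\mathbf x\in X^p:E(\mathbf x)<pc\}.
$$

This set is open in $X^p$, hence locally contractible and of dimension at most $np$. The group $G$ acts on it by cyclic permutation. The fixed set is the diagonal copy of $\{\delta_T<c\}$.

**Lemma 3.1** *There is a homotopy in $X^p$ from the identity to the mapping*

$$
\mathbf x\mapsto(x_1,Tx_1,\dots,T^{p-1}x_1)
$$

*during which $E$ never exceeds $E(\mathbf x)$ and each coordinate stays within distance $E(\mathbf x)$ of its initial position. Consequently, the first projection is a homotopy equivalence*

$$
\Omega(T,c)\to\{\delta_{T^p}<pc\}.
$$

*Its restriction to the fixed set is the inclusion $\{\delta_T<c\}\subset\{\delta_{T^p}<pc\}$.*

*Proof* We move the coordinates $k=2,\dots,p$ in turn. At stage $k$ the configuration is

$$
(x_1,Tx_1,\dots,T^{k-2}x_1,\ z,\ x_{k+1},\dots,x_p),\qquad z=\sigma(x_k,T^{k-1}x_1,s),\quad s\in[0,1].
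$$

Only two terms of $E$ involve $z$, and they satisfy

$$
\begin{aligned}
d(T^{k-1}x_1,z)&=d(T^{k-1}x_1,x_k)-d(z,x_k),\\
d(Tz,x_{k+1})&\le d(Tx_k,x_{k+1})+d(z,x_k).
\end{aligned}
$$

Hence $E$ does not exceed its value at the start of the stage. The distance travelled by $z$ is $d(T^{k-1}x_1,x_k)$, which is one of the terms of that value. This proves the first assertion.

At the end of the homotopy $E$ equals $\delta_{T^p}(x_1)$. Therefore the first projection maps $\Omega(T,c)$ into $\{\delta_{T^p}<pc\}$, and $x\mapsto(x,Tx,\dots,T^{p-1}x)$ is a homotopy inverse. The last assertion is immediate. □

In a normed space, the midpoint of $x$ and $Tx$ is the natural candidate for a point of smaller displacement. The next theorem produces such a point without convexity, and controls where it lies. Put $C_n:=1600\,n^3$.

**Theorem 3.2** *Let $x\in X$, $D>0$ and $0<\varepsilon\le1$, and suppose that $\delta_T(x)\le D$. Then there is $y\in X$ such that*

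$$
d(x,y)\le\frac{C_nD}{\varepsilon^2}\qquad\text{and}\qquad\delta_T(y)<\tfrac12\,\delta_{T^2}(x)+\varepsilon D .
$$

*Proof* Put $c:=\frac12\delta_{T^2}(x)+\varepsilon D$, so that $c\le2D$. By Bertrand's postulate there is a prime $p$, necessarily odd, with

$$
\frac{6n+8}{\varepsilon}<p\le\frac{28n}{\varepsilon}. \tag{5}
$$

For $r>0$ consider the open invariant set

$$
\Omega_r:=\{\mathbf x\in\Omega(T,c):d(x,x_i)<r\text{ for all }i\}.
$$

We shall construct the chains of Lemma 2.4, with $N=np$, in one of these sets.

*Step 1: low degrees.* For $\mathbf s\in[0,1]^p$, call a cyclic index $i$ a *defect* iff $(s_i,s_{i+1})$ is neither $(0,1)$ nor $(1,0)$. Let $Q_k$ be the $G$-invariant set of sequences with at most $k$ defects. The sequence $\mathbf s^0:=(0,1,0,\dots,1,0)$ lies in $Q_1$, and its only defect is $i=p$.

The inclusion $Q_k\subset Q_{k+3}$ is null-homotopic. Indeed, move the coordinates of $\mathbf s$ linearly to those of $\mathbf s^0$, one after another. An intermediate sequence has the form

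$$
(s^0_1,\dots,s^0_{l-1},u,s_{l+1},\dots,s_p).
$$

Apart from defects of $\mathbf s$, it can have defects only at the cyclic indices $l-1$, $l$ and $p$. Starting from the point $\mathbf s^0$, we can therefore choose chains satisfying (4) in degrees $j=0,\dots,n+1$, the $j$th one lying in $Q_{3j+1}$.

Map $Q_{3n+4}$ equivariantly into $X^p$ by $x_i:=\sigma(x,Tx,s_i)$. A pair $(0,1)$ contributes nothing to $E$. A pair $(1,0)$ contributes $\delta_{T^2}(x)$, and there are at most $p/2$ such pairs. A defect contributes at most

$$
d(Tx_i,Tx)+d(Tx,x_{i+1})\le2D.
$$

By (5),

$$
E\le\frac p2\,\delta_{T^2}(x)+(6n+8)D<pc .
$$

Thus we obtain chains $w_0,\dots,w_{n+1}$ in $\Omega_{2D}$ satisfying (4).

*Step 2: high degrees.* Since $pc\le2pD$, the homotopy of Lemma 3.1 moves $\Omega_r$ inside $\Omega_{r+2pD}$. Hence the inclusion $\Omega_r\subset\Omega_{r+2pD}$ factors, up to homotopy, through the first projection of $\Omega_r$, which is an open subset of $X$. So this inclusion induces zero on $H_j$ for every $j>n$.

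We may therefore construct $w_{n+2},\dots,w_{np+2}$ successively, increasing $r$ by $2pD$ each time. There are at most $np$ steps. All the chains then lie in $\Omega_R$, where

$$
R:=2D+2np^2D\le C_nD/\varepsilon^2 .
$$

By Lemma 2.4, $\Omega_R$ contains a fixed point $(y,\dots,y)$. This means that $d(x,y)<R$ and $\delta_T(y)<c$. □

We can now prove the main result.

**Theorem 3.3** *Let $X\in\mathcal G_n$; for instance, let $X$ be a complete, simply connected Riemannian manifold without conjugate points. Let $T:X\to X$ be nonexpansive. Then the following assertions hold.*

(i) $\mu(T)=\rho(T)$.

(ii) *For each $c>\rho(T)$, the set $\{x\in X:d(x,Tx)<c\}$ is acyclic modulo every prime. In particular, it is path connected.*

(iii) *There is a metric functional $h$ such that $h(Tx)\le h(x)-\rho(T)$ for every $x\in X$.*

*Proof* (i) Letting $\varepsilon\to0$ in Theorem 3.2 gives $\mu(T)\le\frac12\mu(T^2)$. Applying this to the iterates of $T$, we get

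$$
\mu(T)\le2^{-k}\mu(T^{2^k})\le2^{-k}d(x,T^{2^k}x)\longrightarrow\rho(T).
$$

The reverse inequality holds because $d(x,T^kx)\le k\,d(x,Tx)$.

(ii) Fix any prime $p$ and put

$$
U_k:=\{x\in X:d(x,T^{p^k}x)<p^kc\},\qquad k\ge0 .
$$

These open sets increase, and their union is $X$ because $c>\rho(T)$. Let $m\ge0$ be the least integer such that $H_j(U_k)=0$ for all $j>m$ and all $k$. It exists, and $m\le n$.

By Lemma 3.1, the $G$-space $\Omega(T^{p^k},p^kc)$ is homotopy equivalent to $U_{k+1}$, and its fixed set is $U_k$. Lemma 2.3 shows that the inclusion induces an injection $H_m(U_k)\to H_m(U_{k+1})$ for every $k$. Since singular chains have compact support, $H_m(U_k)\to H_m(X)$ is injective as well.

Now $X$ is contractible. If $m\ge1$, all the groups $H_m(U_k)$ would vanish, contrary to the minimality of $m$. Hence $m=0$. So $U_0$ has no homology in positive degrees and has at most one path component. It is nonempty by (i).

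(iii) We adapt the selection of orbit points used in [11]. Write $\rho=\rho(T)$, let $Z\subset X$ be finite, and let $\varepsilon>0$. By (i) there is $y$ with $\delta_T(y)<\rho+\varepsilon$. Put $y_k:=T^ky$ and

$$
\Delta_k(z):=d(z,y_{k+1})-d(z,y_k).
$$

For each $z$, the numbers $\rho+\varepsilon-\Delta_k(z)$ are nonnegative, and their Cesàro means tend to $\varepsilon$. Hence, for some $k$, their sum over $z\in Z$ is at most $(|Z|+1)\varepsilon$. For this $k$ and every $z\in Z$,

$$
d(Tz,y_{k+1})-d(z,y_{k+1})\le-\Delta_k(z)\le-\rho+|Z|\varepsilon .
$$

Thus $h_{y_{k+1}}$ satisfies the required inequality on $Z$ up to the error $|Z|\varepsilon$. As $Z$ and $\varepsilon$ are arbitrary, the compactness of the set of metric functionals gives $h$. □

*Remark 3.4* Since metric functionals are 1-Lipschitz, (i) and (iii) together give

$$
\inf_{x\in X}d(x,Tx)=\rho(T)=\max_h\ \inf_{x\in X}\,\bigl(h(x)-h(Tx)\bigr).
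$$

This is the maximin formula of [8], without hypothesis (2).

## 4 Monotone Vector Fields

Let $A$ be a set-valued vector field on $M$, with domain $D(A)$.

**Definition 4.1** The field $A$ is *monotone* iff

$$
\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0\qquad\text{whenever }u\in A(x),\ v\in A(y). \tag{6}
$$

It is *maximal monotone* iff it has no proper monotone extension. A *singularity* of $A$ is a point $x$ with $0\in A(x)$.

We always assume that $D(A)=M$, and we write

$$
|A|(x):=\inf\{\|u\|:u\in A(x)\}.
$$

A continuous, single-valued monotone field is maximal, as one sees by taking $y=\exp_x(sw)$ and $s\to0^+$ in (6). Lipschitz continuity of a single-valued field is defined by parallel transport, as in [6]. It implies that $|A|$ is a Lipschitz function with the same constant.

**Lemma 4.2** *Let $A$ be maximal monotone with $D(A)=M$. The solutions of $x'(t)\in-A(x(t))$ define a semigroup $(S_t)_{t\ge0}$ of nonexpansive mappings of $M$, and*

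$$
d(x,S_tx)\le t\,|A|(x),\qquad\lim_{t\to0^+}\frac{d(x,S_tx)}{t}=|A|(x). \tag{7}
$$

*Proof* By maximality, $A$ has a closed graph and convex values. It is also locally bounded. To see this, fix $x_0$ and an orthonormal basis $(e_i)$ at $x_0$, and apply (6) with the points $y=\exp_{x_0}(\pm e_i)$ and fixed vectors $v\in A(y)$. For $x$ near $x_0$ this bounds the $2n$ numbers $\langle u,\exp_x^{-1}y\rangle$ from above, and hence bounds $\|u\|$.

Thus $A$ is upper semicontinuous with nonempty compact convex values, and local solutions exist [23, Sect. 2.1]. If $x'=-u$ and $y'=-v$ along two solutions, the derivative of $\frac12d^2(x,y)$ is the left side of (6). This gives nonexpansiveness and forward uniqueness.

For fixed $z\in M$ and $v\in A(z)$, inequality (6) yields

$$
\frac{d}{dt}\,\frac12d^2(x(t),z)\le\|v\|\,d(x(t),z)\qquad\text{for almost every }t .
$$

Taking $z=x(0)$ gives the inequality in (7), and with it global existence.

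Finally, in normal coordinates at $x$, the velocities of the trajectory on $[0,t]$ lie within $o(1)$ of the convex set $-A(x)$ as $t\to0^+$. So does their average $t^{-1}\exp_x^{-1}(S_tx)$. This proves the limit. □

Define the escape rate of $A$ by $\rho(A):=\lim_{t\to\infty}d(x,S_tx)/t$. Then $\rho(S_t)=t\rho(A)$, and $\rho(A)\le\inf|A|$ by (7).

Theorem 3.3 applies to each $S_t$, but the points it provides could leave every compact set as $t\to0$. The distance estimate in Theorem 3.2 is what allows us to pass to the field itself.

**Proposition 4.3** *Let $A$ be maximal monotone with $D(A)=M$. Let $x\in M$, $t>0$, $V>0$ and $0<\varepsilon\le1$. Suppose that $|A|\le V$ on the closed ball $B$ with centre $x$ and radius $72\,C_ntV/\varepsilon^2$. Then there is $y\in B$ such that*

$$
|A|(y)\le\frac{d(x,S_tx)}{t}+\varepsilon V .
$$

*Proof* Put $t_k:=2^{-k}t$ and $\varepsilon_k:=\frac{\varepsilon}{3}\left(\frac34\right)^k$. Then

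$$
\sum_{k\ge1}\varepsilon_k=\varepsilon,\qquad\sum_{k\ge1}\frac{t_k}{\varepsilon_k^2}=\frac{72\,t}{\varepsilon^2}. \tag{8}
$$

Let $x_0:=x$. Given $x_{k-1}\in B$, apply Theorem 3.2 at this point with $T=S_{t_k}$ and $D=t_kV$, as (7) permits. We obtain $x_k$ with

$$
d(x_k,x_{k-1})\le\frac{C_nt_kV}{\varepsilon_k^2},\qquad
\frac{d(x_k,S_{t_k}x_k)}{t_k}\le\frac{d(x_{k-1},S_{t_{k-1}}x_{k-1})}{t_{k-1}}+\varepsilon_kV .
$$

By (8), the sequence remains in $B$ and converges to some $y\in B$.

Write $b:=d(x,S_tx)/t+\varepsilon V$. For $j\le k$ we have

$$
d(x_k,S_{t_j}x_k)\le2^{k-j}d(x_k,S_{t_k}x_k)\le t_jb .
$$

Letting $k\to\infty$ gives $d(y,S_{t_j}y)\le t_jb$ for every $j$. By (7), $|A|(y)\le b$. □

Consider the following growth condition: for some $L\ge1$,

$$
|A|(y)\le L\bigl(1+|A|(x)+d(x,y)\bigr)\qquad\text{for all }x,y\in M. \tag{9}
$$

It holds for bounded fields, which may be set-valued, and for Lipschitz continuous fields.

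**Theorem 4.4** *Let $M$ be a complete, simply connected Riemannian manifold without conjugate points, and let $A$ be maximal monotone with $D(A)=M$. Then the following assertions hold.*

(i) *For each $t>0$, $\inf_xd(x,S_tx)=t\rho(A)$. Moreover, there is a metric functional $h$ such that*

$$
h(S_tx)\le h(x)-t\rho(A)\qquad\text{for all }x\in M,\ t\ge0. \tag{10}
$$

(ii) *If $A$ satisfies* (9), *then $\inf_x|A|(x)=\rho(A)$.*

(iii) *If $A$ is single-valued and $L$-Lipschitz continuous, $L>0$, then*

$$
d(x,S_tx)\ge\bigl(1-4(72\,C_nLt)^{1/3}\bigr)\,t\,\|A(x)\|\qquad\text{for all }x\in M,\ t>0, \tag{11}
$$

*and for each $c>\rho(A)$ the set $\{\|A\|<c\}$ is acyclic modulo every prime.*

*Proof* Write $\rho=\rho(A)$.

(i) The first assertion is Theorem 3.3(i). By Theorem 3.3(iii), for each $k$ there is a metric functional satisfying (10) whenever $t$ is a multiple of $2^{-k}$. A cluster point of these functionals satisfies (10) for all dyadic $t$, and hence for all $t\ge0$.

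(ii) Let $0<\varepsilon\le1/(8L^2)$ and $t:=\varepsilon^3/(72C_n)$. By (i), choose $x$ with $d(x,S_tx)<(\rho+\varepsilon)t$. Put $V:=2L(1+|A|(x))$. The ball in Proposition 4.3 has radius $\varepsilon V$, and on it (9) gives $|A|\le V/2+L\varepsilon V\le V$. Hence there is $y$ with

$$
d(x,y)\le\varepsilon V,\qquad|A|(y)\le\rho+\varepsilon+\varepsilon V. \tag{12}
$$

It remains to bound $V$ independently of $\varepsilon$. By (12) and (9), with the two points interchanged, $|A|(x)\le L(2+\rho+2\varepsilon V)$. Therefore

$$
V\le2L+2L^2(2+\rho)+4L^2\varepsilon V\le2L+2L^2(2+\rho)+V/2 .
$$

So $V\le4L+4L^2(2+\rho)$. Letting $\varepsilon\to0$ in (12) gives $\inf|A|\le\rho$, and the reverse inequality was noted above.

(iii) Put $\varepsilon:=(72C_nLt)^{1/3}$. In proving (11) we may assume that $\varepsilon\le1/4$ and $A(x)\ne0$. Take $V:=2\|A(x)\|$. The ball in Proposition 4.3 has radius $\varepsilon V/L$. On it, $\|A\|$ differs from $\|A(x)\|$ by at most $\varepsilon V$, and so $\|A\|\le V$. The point $y$ given by the proposition satisfies

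$$
\|A(x)\|\le\|A(y)\|+\varepsilon V\le\frac{d(x,S_tx)}{t}+4\varepsilon\|A(x)\| ,
$$

which is (11).

Now let $\rho<c'<c$. For small $t>0$, (7) and (11) give

$$
\{\|A\|<c'\}\subset\{\delta_{S_t}<c't\}\subset\{\|A\|<c\}.
$$

By Theorem 3.3(ii), the middle set is nonempty and acyclic modulo every prime. A reduced cycle in $\{\|A\|<c\}$ has compact support, so it lies in the left-hand set for some such $c'$. Hence it bounds in $\{\|A\|<c\}$. □

*Remark 4.5* Like the convergence theorem in [6, Sect. 5], estimate (11) involves no curvature bound. We do not know whether condition (9) can be dropped from Theorem 4.4(ii). It is unnecessary when some trajectory is bounded, as the next section shows.

## 5 Singularities of Monotone Vector Fields

In a Hadamard manifold, a bounded orbit yields a fixed point by way of its asymptotic centre. Here we use instead the limit group of de Leeuw and Glicksberg [24], together with Smith's theorem that a group of prime order acting on a contractible manifold has a fixed point [22, II.19].

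**Theorem 5.1** *Let $M$ be a complete, simply connected Riemannian manifold without conjugate points. A commutative semigroup $\mathcal S$ of nonexpansive mappings of $M$ with a bounded orbit has a common fixed point.*

*Proof* First note that the fixed set of a nonexpansive mapping $T$ is convex. Indeed, if $x,y$ are fixed and $z$ lies on the geodesic between them, then $d(x,Tz)\le d(x,z)$ and $d(Tz,y)\le d(z,y)$. Uniqueness of geodesics forces $Tz=z$.

By the Arzelà–Ascoli theorem, the closure of $\mathcal S$ for locally uniform convergence is a compact commutative topological semigroup. Its minimal ideal is a compact group $\Gamma$ [24]. The identity $P$ of $\Gamma$ is a nonexpansive retraction onto a closed convex set $C$. The group $\Gamma$ acts on $C$ by isometries, since the inverses of its elements are also nonexpansive. Each $T\in\mathcal S$ agrees on $C$ with $TP\in\Gamma$. It therefore suffices to find a point of $C$ fixed by $\Gamma$.

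Choose a nonempty, closed, convex, $\Gamma$-invariant set $C'\subset C$ of least dimension. By [25, Sect. 1], $C'$ is a topological manifold with possibly empty boundary, and its interior $N$ is a convex, totally geodesic submanifold. In particular, $N$ is contractible and $\Gamma$-invariant. By the Myers–Steenrod theorem, the image of $\Gamma$ in the isometry group of $N$ is a compact Lie group.

Suppose that this image is nontrivial. Then some $g\in\Gamma$ acts on $N$ with prime order, and so fixes a point of $N$. The fixed set of $g$ in $C'$ is nonempty, closed and convex, and it is $\Gamma$-invariant by commutativity. By the choice of $C'$ it has full dimension, so it contains an open subset of $N$. But then $g$ is the identity on $N$, a contradiction. Hence $\Gamma$ fixes $N$ pointwise. □

**Corollary 5.2** *Let $M$ be as in Theorem 5.1, and let $A$ be maximal monotone with $D(A)=M$. Then exactly one of the following holds.*

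(a) *$A$ has a singularity, and all its trajectories are bounded.*

(b) *$A$ has no singularity, all its trajectories are unbounded, and some horofunction satisfies* (10).

*If $A$ satisfies* (9), *then $\inf|A|=0$ if and only if $d(x,S_tx)=o(t)$ as $t\to\infty$.*

*Proof* By (7), the singularities of $A$ are the common fixed points of the mappings $S_t$. A singularity makes all trajectories bounded, and a bounded trajectory yields a singularity by Theorem 5.1.

If the functional in (10) has the form $h_z$, then taking $x=z$ gives $S_tz=z$ for all $t$. So it is a horofunction when there is no singularity. The last assertion follows from Theorem 4.4(ii). □

## 6 Applications and Examples

For compact manifolds, the following statement is a starting point of the study of fundamental groups in [12, 13]. There one minimizes length in a free homotopy class, which need not be possible on an open manifold.

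**Corollary 6.1** *Let $N$ be a complete, connected Riemannian manifold without conjugate points. For $\gamma\in\pi_1(N)$, let $\ell(\gamma)$ be the infimum of the lengths of the loops in its free homotopy class. Then*

$$
\ell(\gamma^k)=|k|\,\ell(\gamma)\qquad\text{for all }k\in\mathbb Z .
$$

*If the injectivity radius of $N$ has a positive lower bound, then every cyclic subgroup of a finitely generated subgroup of $\pi_1(N)$ is undistorted in it.*

*Proof* Regard $\gamma$ as an isometry of the universal cover. By Theorem 3.3(i), $\ell(\gamma)=\mu(\gamma)=\rho(\gamma)$, and $\rho(\gamma^k)=|k|\rho(\gamma)$.

If the injectivity radius is at least $r>0$ and $\gamma\ne1$, then $\ell(\gamma)\ge2r$. Hence $d(x,\gamma^kx)\ge2r|k|$ for every $x$. For fixed $x$, the left side is at most a constant times the word length of $\gamma^k$. □

Let $\mathcal T$ be the Teichmüller space of a hyperbolic Riemann surface of finite type, with the Teichmüller metric. It is proper, uniquely geodesic and homeomorphic to a Euclidean space. By Royden's theorem its holomorphic self-mappings are nonexpansive; see [26] for these facts. Its metric is not convex in the sense of Busemann [27]. The iteration of holomorphic self-mappings of $\mathcal T$ was studied with horofunctions in [28]. Theorem 3.3 gives the following form of Wolff's lemma.

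**Corollary 6.2** *Let $f:\mathcal T\to\mathcal T$ be holomorphic. Then $\mu(f)=\rho(f)$, and the sets $\{x:d(x,f(x))<c\}$, $c>\rho(f)$, are acyclic modulo every prime. If $f$ has no fixed point, there is a horofunction $h$ such that*

$$
h(f(x))\le h(x)-\rho(f)\qquad\text{for every }x\in\mathcal T .
$$

*In particular, $f$ maps each horoball of $h$ into itself.*

*Proof* Apply Theorem 3.3. If the functional it provides were $h_z$, then $z$ would be a fixed point. □

We close by showing that both requirements in Definition 2.1 are needed.

*Example 6.3* Give $\mathbb R^3$ the left-invariant metric $dx^2+dy^2+(dz-x\,dy)^2$ of the Heisenberg group. This manifold is complete and contractible. The field $A=\partial_z$ is a left-invariant Killing field of norm one, so it is monotone and Lipschitz continuous.

The horizontal lift of the boundary of a square of area $t$ has length $4\sqrt t$ and changes $z$ by $\pm t$. Hence $\rho(A)=0$, whereas $\inf\|A\|=1$. Each $S_t$, $t>0$, is a central translation and has constant positive displacement. So Theorems 3.3(i) and 4.4(ii) can fail once conjugate points are allowed.

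*Example 6.4* Let $X$ be the complete, separable space of measurable subsets of $[0,1]$ modulo null sets, with $d(E,F):=|E\triangle F|$. For $K\in X$, let $I_s(K)$ be the initial portion $K\cap[0,a]$ of measure $s|K|$. Then

$$
|I_s(K)\triangle I_{s'}(K')|\le3\,|K\triangle K'|+|s-s'| .
$$

Hence $\sigma(E,F,s):=E\triangle I_s(E\triangle F)$ is a continuous choice of geodesics. Complementation is an isometry $T$ of $X$ with $T^2=\mathrm{id}$ and $\delta_T\equiv1$. Thus $\rho(T)=0$ and $\mu(T)=1$, and finite dimension cannot be omitted from Theorem 3.3.

## References

1. Pazy, A.: Asymptotic behavior of contractions in Hilbert space. Isr. J. Math. **9**, 235–240 (1971)
2. Kohlberg, E., Neyman, A.: Asymptotic behavior of nonexpansive mappings in normed linear spaces. Isr. J. Math. **38**, 269–275 (1981)
3. Reich, S.: On the asymptotic behavior of nonlinear semigroups and the range of accretive operators. J. Math. Anal. Appl. **79**, 113–126 (1981)
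4. Németh, S.Z.: Monotone vector fields. Publ. Math. Debr. **54**, 437–449 (1999)
5. Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. **79**, 663–683 (2009)
6. Wang, J.H., López, G., Martín-Márquez, V., Li, C.: Monotone and accretive vector fields on Riemannian manifolds. J. Optim. Theory Appl. **146**, 691–708 (2010)
7. Reich, S., Shafrir, I.: Nonexpansive iterations in hyperbolic spaces. Nonlinear Anal. **15**, 537–558 (1990)
8. Gaubert, S., Vigeral, G.: A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces. Math. Proc. Camb. Philos. Soc. **152**, 341–363 (2012)
9. Karlsson, A.: A metric fixed point theorem and some of its applications. Geom. Funct. Anal. **34**, 486–511 (2024)
10. Hirai, H., Sakabe, K.: Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. In: Proc. 65th IEEE Symposium on Foundations of Computer Science (2024)
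11. Karlsson, A.: Non-expanding maps and Busemann functions. Ergod. Theory Dyn. Syst. **21**, 1447–1457 (2001)
12. Croke, C.B., Schroeder, V.: The fundamental group of compact manifolds without conjugate points. Comment. Math. Helv. **61**, 161–175 (1986)
13. Ivanov, S., Kapovitch, V.: Manifolds without conjugate points and their fundamental groups. J. Differ. Geom. **96**, 223–240 (2014)
14. Gulliver, R.: On the variety of manifolds without conjugate points. Trans. Am. Math. Soc. **210**, 185–201 (1975)
15. Lam, K.: Simple manifolds need not admit strictly convex foliations. arXiv:2611.39358 (2026)
16. Amar, S.: A simple manifold with no convex foliation in three dimensions and above. arXiv:2611.39351 (2026)
17. Chen, D., Erchenko, A., Gogolev, A.: Riemannian Anosov extension and applications. J. Éc. Polytech. Math. **10**, 945–987 (2023)
18. Zabreiko, P.P., Krasnosel'skii, M.A.: Iterations of operators and fixed points. Dokl. Akad. Nauk SSSR **196**, 1006–1009 (1971)
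19. Seidel, P.: The equivariant pair-of-pants product in fixed point Floer cohomology. Geom. Funct. Anal. **25**, 942–1007 (2015)
20. Bangert, V., Klingenberg, W.: Homology generated by iterated closed geodesics. Topology **22**, 379–388 (1983)
21. Bridson, M., Haefliger, A.: Metric Spaces of Non-positive Curvature. Springer, Berlin (1999)
22. Bredon, G.E.: Sheaf Theory, 2nd edn. Springer, New York (1997)
23. Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer, Berlin (1984)
24. de Leeuw, K., Glicksberg, I.: Applications of almost periodic compactifications. Acta Math. **105**, 63–97 (1961)
25. Cheeger, J., Gromoll, D.: On the structure of complete manifolds of nonnegative curvature. Ann. Math. **96**, 413–443 (1972)
26. Gardiner, F.P.: Teichmüller Theory and Quadratic Differentials. Wiley, New York (1987)
27. Masur, H.: On a class of geodesics in Teichmüller space. Ann. Math. **102**, 205–221 (1975)
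28. Karlsson, A.: Two extensions of Thurston's spectral theorem for surface diffeomorphisms. Bull. Lond. Math. Soc. **46**, 217–226 (2014)
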